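\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert_{1,T}}
\DeclareMathOperator{\Err}{Err}

\title{A short proof of the logarithmic lower bound for demographic
inference from the sample frequency spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample frequency spectrum (SFS) is a standard input for estimating how
the size of a population has changed over time. Terhorst and Song showed
that, for populations with a bottleneck, every estimator based on $s$
independent segregating sites has worst-case error of order at least
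$1/\log s$, however many individuals are sampled. Their proof combines a
spectral formula for the SFS, a Kullback--Leibler estimate, the
Varshamov--Gilbert lemma and Fano's inequality. We give an elementary proof
that uses none of these. It compares just two histories, and its only
estimate on the coalescent comes from the inequality $\binom k2\ge k$ for
$k\ge3$. We recover their three minimax bounds, for the same families of
models and with explicit constants. The proof also shows that if the
bottleneck size is halved, the minimax error need not tend to zero at all.
\end{abstract}

\section{Introduction}

Changes in the size of a population leave traces in the genomes of its
present members. Many methods of demographic inference read these traces
through the \emph{sample frequency spectrum} (SFS), which records how many
mutations are carried by one sampled individual, how many by two, and so on.
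What this summary can reveal about the distant past remains a practical
concern, for instance in the study of human origins \cite{gutenkunst}.

A basic limitation was found by Terhorst and Song \cite{TS}. Few ancestral
lineages survive a severe bottleneck, so few of the observed mutations are
older than it. They turned this observation into a minimax lower bound of
order $1/\log s$, where $s$ is the number of independent segregating sites.
The bound is uniform in the number of sampled individuals. To prove it, they
introduced a family of $2^J$ staircase-shaped histories, selected
exponentially many well-separated members, and applied Fano's inequality.

Here we show that two members of the family are enough. Both are constant at
times older than the bottleneck, and the two constants differ by one step of
the staircase. This single step persists through all $J$ ancient epochs, so
the two histories are already far apart. Its only effect on the genealogy is
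to stretch the part older than the bottleneck, which makes the likelihood
ratio easy to bound. The triangle inequality then gives the result. The
proof starts from the definition of the model and quotes no result from
\cite{TS} or from information theory.

Section~\ref{sec:prelim} describes the model and Section~\ref{sec:main}
states the results. Section~\ref{sec:discuss} relates the argument to
earlier work, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Fix a sample size $n\ge2$. In the \emph{standard coalescent} \cite{kingman},
$n$ lineages are followed backward in time and each pair merges at rate $1$.
For $1\le b\le n-1$, let $g_b(u)$ be the expected number of lineages at time
$u$ that have exactly $b$ descendants in the sample, and put
$g=g_1+\dots+g_{n-1}$.

A \emph{population size function}, or \emph{history}, is a piecewise
continuous function $\eta$ on $[0,\infty)$ that is bounded between two
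positive constants. Under $\eta$, each pair merges at rate $1/\eta(t)$ at
time $t$ before the present. Equivalently, the genealogy is the standard
coalescent run on the clock \cite{GT94}
\[
  R_\eta(t)=\int_0^t\frac{\mathrm{d}x}{\eta(x)}.
\]
The expected total length of the branches with $b$ descendants, and the
expected length of the whole tree, are therefore
\begin{equation}\label{eq:lengths}
  L_b(\eta)=\int_0^\infty g_b(R_\eta(t))\dd t,
  \qquad
  L(\eta)=\int_0^\infty g(R_\eta(t))\dd t .
\end{equation}
We use the usual infinite-sites model for the SFS \cite{GT98}, as in
\cite[equation (2)]{TS}. In this model a segregating site carries $b$ copies
of the derived allele with probability
\[
  \xi_b^{(\eta)}=\frac{L_b(\eta)}{L(\eta)},\qquad 1\le b\le n-1.
\]

The data are $s\ge1$ independent draws from this distribution, and $\E_\eta$
denotes expectation over them. An \emph{estimator} $\hat\eta$ is any map
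from the data to measurable functions on $[0,\infty)$. This includes every
estimator computed from the empirical SFS. Given a time horizon $T$, the
\emph{minimax error} over a family $\cF$ of histories is
\[
  \Err(\cF)=\inf_{\hat\eta}\,\sup_{\eta\in\cF}\E_\eta\norm{\hat\eta-\eta},
  \qquad\text{where }\ \norm{f}=\int_0^T|f(t)|\dd t .
\]
Enlarging $\cF$ cannot decrease $\Err(\cF)$.

\section{Main Results}\label{sec:main}

All the bounds below hold for every $n\ge2$.

\subsection{A general bound for two population size functions}

Let $t_*,h,\delta,\vep>0$, and consider two histories that satisfy
\begin{equation}\label{eq:pair}
\begin{gathered}
  \eta_0=\eta_1\ \text{ on }[0,t_*),\qquad
  \eta_0=h\ \text{ and }\ \eta_1=h+\delta\ \text{ on }[t_*,\infty),\\
  \eta_0\ge\vep\ \text{ everywhere}.
\end{gathered}
\end{equation}
Write $\rho=R_{\eta_0}(t_*)=R_{\eta_1}(t_*)$. A bottleneck in $[0,t_*)$
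makes $\rho$ large, and in that case no observation can be much more likely
under $\eta_0$ than under $\eta_1$.

\begin{theorem}\label{thm:ratio}
If \eqref{eq:pair} holds, then for all $1\le b\le n-1$,
\[
  \xi_b^{(\eta_0)}\le
  \Bigl(1+\frac{\delta}{\vep}\,e^{-\rho}\Bigr)\,\xi_b^{(\eta_1)} .
\]
\end{theorem}

When this factor is at most $1+1/s$, no estimator is accurate under both
histories.

\begin{theorem}\label{thm:two}
If \eqref{eq:pair} holds, $T\ge t_*$ and $\delta\le\vep e^{\rho}/s$, then
\[
  \Err(\{\eta_0,\eta_1\})\ge\tfrac14\,(T-t_*)\,\delta .
\]
\end{theorem}

\subsection{A family of piecewise-constant models}

We recall the family $\cF_{I,J}$ of \cite{TS}, where $I,J\ge1$. Fix times
$0=t_0<t_1<\dots<t_I$ and positive sizes $N_1,\dots,N_I$, of which
$\vep=N_I$ is the smallest. The $I$th epoch is the bottleneck, and
$\tau_B=t_I-t_{I-1}$ is its duration. Fix also an ancient size $h>\vep$, a
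step height $\delta>0$ and a step width $\tau_A>0$. The family has one
member for each $w=(w_0,\dots,w_{J-1})\in\{0,1\}^J$, given by
\[
  \eta(t)=
  \begin{cases}
    N_i, & t_{i-1}\le t<t_i,\quad 1\le i\le I,\\[2pt]
    h+\delta\sum_{j=0}^{J-1}w_j\mathbf 1\{t\ge t_I+j\tau_A\}, & t\ge t_I .
  \end{cases}
\]
All members have the same present size $N_1$, which fixes the scale. Let
$\cF_{I,J}^M$ consist of the members with $\sup_t\eta(t)<M$, and let
$\cF_{I,\star}^M=\bigcup_{J\ge1}\cF_{I,J}^M$.

\subsection{Minimax lower bounds}

The family shrinks to a single history as $\delta\to0$, so a lower bound
requires a choice of step height. In \cite{TS} that choice is made within
the proofs, where
\begin{equation}\label{eq:delta}
  \delta=\frac{(J-8)\log2}{16J}\cdot\frac{\vep}{s}\,e^{\tau_B/\vep},
\end{equation}
and the logarithmic rate comes from the further choice $\vep=\tau_B/\log s$.
We keep both choices and include them in the statement. Parts (a), (b) and
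(c) below are Theorem~4, Theorem~5 and Corollary~6 of \cite{TS}.

\begin{theorem}\label{thm:main}
Let $J>8$, let $\delta$ be given by \eqref{eq:delta}, and put
$C=(\log2)/64$.
\begin{enumerate}
\item[\textup{(a)}] If $T\ge t_I+J\tau_A$, then
\[
  \Err(\cF_{I,J})\ge
  C\,\tau_A\,\frac{(J-8)^2}{J}\,\frac{\vep}{s}\,e^{\tau_B/\vep}.
\]
\end{enumerate}
Suppose further that $s\ge2$, that $\vep=\tau_B/\log s$, and that
$\cF_{I,J}^M$ has more than one member.
\begin{enumerate}
\item[\textup{(b)}] If $T\ge t_I+J\tau_A$, then
\[
  \Err(\cF_{I,J}^M)\ge C\,\frac{(J-8)^2}{J}\,\frac{\tau_B\tau_A}{\log s}.
\]
\item[\textup{(c)}] If $T\ge t_I$, then
\[
  \Err(\cF_{I,\star}^M)\ge\frac C9\,(T-t_I)\,\frac{\tau_B}{\log s}.
\]
\end{enumerate}
\end{theorem}

The condition on $\cF_{I,J}^M$ only excludes the case in which there is
nothing to estimate. If $N_1,\dots,N_{I-1}$ and $h$ are fixed and less than
$M$, it holds for all large $s$, since $\vep$ and $\delta$ tend to zero.

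The restriction $J>8$ and the particular value \eqref{eq:delta} serve only
to match \cite{TS}. The proof gives the bound $(T-t_I)\delta/4$ for every
$J\ge1$ and every $\delta\le\vep e^{\tau_B/\vep}/s$. With a slightly deeper
bottleneck, this allows a step height that does not shrink with $s$.

\begin{corollary}\label{cor:constant}
Let $\vep=\tau_B/(2\log s)$ and keep all the other parameters of the family
fixed, including $\delta$. Suppose that $T>t_I$ and that
$N_1,\dots,N_{I-1}$ and $h+\delta$ are less than $M$. Then, for all $s$
above a threshold that does not depend on $n$,
\[
  \Err(\cF_{I,J}^M)\ge\tfrac14\,(T-t_I)\,\delta .
\]
\end{corollary}

\section{Discussion}\label{sec:discuss}

The closest earlier work is that of Terhorst and Song \cite{TS}, to whom the
family $\cF_{I,J}$ and the bounds in Theorem~\ref{thm:main} are due. Two
ideas in our proof of Theorem~\ref{thm:ratio} also come from their paper.
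One is that raising the ancient size increases every $L_b$, so that only the
normalizing constant $L$ has to be controlled. The other is to bound $L$
from below by comparison with a population of constant size $\vep$. They
obtain the exponential factor by estimating each term in the expansion of
Polanski and Kimmel \cite{PK}. We read it off from the merger rates.

The larger simplification is in the choice of histories. The packing in
\cite{TS} is used with separation $J\tau_A\delta/8$ and with the
Kullback--Leibler bound $J(\delta/\vep)e^{-\tau_B/\vep}$ per site.
Exponentially many histories are then needed in Fano's inequality to offset
the factor $J$ in the divergence. Our pair has separation at least
$J\tau_A\delta$, and no factor $J$ appears in Theorem~\ref{thm:ratio}, so
there is nothing to offset. The constant improves as well, from
$(\log2)/512$ in their calculation to $(\log2)/64$. Finally, the divergence
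bound of \cite[Theorem~3]{TS} is stated only when the first history lies
below the second, whereas the form of Fano's inequality used there asks for
every pair in both orders. Our argument needs one pair in one order.

Reducing estimation to two hypotheses is Le Cam's method \cite{lecam,yu},
and the proof of Theorem~\ref{thm:two} is an elementary instance of it. Kim
\emph{et al.}\ \cite{KMRR} and Johndrow and Palacios \cite{JP} studied tests
between two histories when coalescence times are observed exactly. For the
SFS, Myers \emph{et al.}\ \cite{MFP} used the change of clock to construct
distinct histories with identical spectra, and Baharian and Gravel \cite{BG}
used likelihood bounds in the diffusion approximation to construct plausible
histories with nearly identical spectra. The linear dependence of expected
branch lengths on epoch sizes, of which \eqref{eq:stretch} below is a
special case, underlies the geometric analysis of Rosen \emph{et al.}\
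\cite{RBRS}. Our contribution is to observe that one pair of histories,
together with the decay estimate \eqref{eq:decay}, gives the minimax bounds
of \cite{TS} in full.

Terhorst and Song asked whether some estimator attains the rate $1/\log s$.
Corollary~\ref{cor:constant} shows that none does so uniformly over bounded
piecewise-constant histories with a given present size. In fact no estimator
is uniformly consistent over that class. Three epochs suffice for this, since
that is all our two histories have when $I=2$. Like the logarithmic bound,
this conclusion relies on a bottleneck that deepens as $s$ grows. It does
not determine the rate over classes with a fixed positive lower bound on the
population size.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $Z_u$ be the number of lineages at time $u$ in the standard coalescent,
counted as $0$ once only one remains. Then $g(u)=\E Z_u$. From a state
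$k\ge3$, the finite Markov chain $Z$ drops by $1$ at rate $\binom k2\ge k$.
From the state $2$, it drops by $2$ at rate $1$. Hence
\[
  g'(u)=-2\,\Prob(Z_u=2)-\sum_{k=3}^n\binom k2\Prob(Z_u=k)\le-g(u),
\]
and so
\begin{equation}\label{eq:decay}
  g(u+\rho)\le e^{-\rho}g(u)\qquad\text{for all }u\ge0 .
\end{equation}
The same differential inequality gives $g(u)\le ne^{-u}$, so all the
integrals below are finite.

The clocks of $\eta_0$ and $\eta_1$ agree until time $t_*$, when both read
$\rho$. They then run at the constant speeds $1/h$ and $1/(h+\delta)$. The
times $t\ge t_*$ therefore contribute $h\int_\rho^\infty g_b$ and
$(h+\delta)\int_\rho^\infty g_b$, respectively, to $L_b$ in
\eqref{eq:lengths}. Thus
\begin{equation}\label{eq:stretch}
  L_b(\eta_1)-L_b(\eta_0)=\delta\int_\rho^\infty g_b(u)\dd u\ \ge\ 0 .
\end{equation}
Sum over $b$, apply \eqref{eq:decay}, substitute $u=R_{\eta_0}(t)$, and use
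$\eta_0\ge\vep$:
\[
  L(\eta_1)-L(\eta_0)
  \le\delta e^{-\rho}\int_0^\infty g(u)\dd u
  =\delta e^{-\rho}\int_0^\infty\frac{g(R_{\eta_0}(t))}{\eta_0(t)}\dd t
  \le\frac{\delta}{\vep}\,e^{-\rho}L(\eta_0).
\]
Combining the last two displays gives
\[
  \xi_b^{(\eta_0)}
  \le\frac{L_b(\eta_1)}{L(\eta_0)}
  =\frac{L(\eta_1)}{L(\eta_0)}\,\xi_b^{(\eta_1)}
  \le\Bigl(1+\frac{\delta}{\vep}\,e^{-\rho}\Bigr)\,\xi_b^{(\eta_1)} .
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Theorem~\ref{thm:ratio} and the independence of the sites, each possible
data set is at most $(1+1/s)^s<3$ times as likely under $\eta_0$ as under
$\eta_1$. For any estimator $\hat\eta$, the triangle inequality therefore
gives
\begin{align*}
  (T-t_*)\,\delta=\norm{\eta_1-\eta_0}
  &\le\E_{\eta_0}\norm{\hat\eta-\eta_0}+\E_{\eta_0}\norm{\hat\eta-\eta_1}\\
  &\le\E_{\eta_0}\norm{\hat\eta-\eta_0}+3\,\E_{\eta_1}\norm{\hat\eta-\eta_1}.
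\end{align*}
One of the two expectations in the last line is thus at least
$(T-t_*)\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta_0$ and $\eta_1$ be the members of $\cF_{I,J}$ with
$w=(0,0,\dots,0)$ and $w=(1,0,\dots,0)$. They satisfy \eqref{eq:pair} with
$t_*=t_I$, and the bottleneck alone gives $\rho\ge\tau_B/\vep$. Every member
other than $\eta_0$ has supremum at least $\sup\eta_1\ge\sup\eta_0$, so both
histories lie in $\cF_{I,J}^M$ whenever that family has more than one member.
For any $J\ge1$, any $T\ge t_I$ and any family $\cF$ containing both,
Theorem~\ref{thm:two} gives
\begin{equation}\label{eq:master}
  \Err(\cF)\ge\tfrac14\,(T-t_I)\,\delta
  \qquad\text{whenever}\quad\delta\le\frac{\vep}{s}\,e^{\tau_B/\vep}.
\end{equation}
The step height \eqref{eq:delta} meets this condition, and the bound becomes
\[
  \Err(\cF)\ge C\,(T-t_I)\,\frac{J-8}{J}\,\frac{\vep}{s}\,e^{\tau_B/\vep}.
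\]
Part (a) follows because $T-t_I\ge(J-8)\tau_A$. When $\vep=\tau_B/\log s$ we
have $\vep e^{\tau_B/\vep}/s=\tau_B/\log s$, so (b) follows in the same way,
and (c) follows because $(J-8)/J\ge1/9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
As $s\to\infty$, we have $\vep\to0$ and
$\vep e^{\tau_B/\vep}/s=s\tau_B/(2\log s)\to\infty$. For large $s$,
therefore, $\vep$ is less than $N_1,\dots,N_{I-1}$ and $h$, both $\eta_0$ and
$\eta_1$ lie in $\cF_{I,J}^M$, and \eqref{eq:master} applies to the fixed
step height $\delta$.
\end{proof}

\end{document}
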